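# A Tight Integrality Gap Without Five-Cycles, and Hardness Without Amplifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The subtour LP for the traveling salesman problem (TSP) with distances one and two is conjectured to have integrality gap $10/9$. We prove this tight bound whenever the length-one edges in the support of the LP solution contain no cycle of length five. Under the same hypothesis, the gap for distances $1$ and $2\beta$ is exactly $1+(2\beta-1)/9$.

We also replace the amplifiers in explicit hardness proofs by a counting argument. Unless $\mathrm{NP}=\mathrm{RP}$, graphic TSP cannot be approximated within $64/63$, and 3-dimensional matching cannot be approximated within $36/35$. Under the same assumption, we improve the hardness bound for $\beta$-TSP for every fixed rational $\beta>1/2$.

## 1 Introduction

An instance of $\beta$-TSP is a complete graph with positive lengths satisfying
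$$\ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})\qquad\text{for all distinct }u,v,w.$$
The case $\beta=1$ is metric TSP. Liu, Spalding-Jamieson and Zheng [LSZ26] recently improved the approximation and hardness bounds for $1/2<\beta<1$. Their hard instances have only two lengths, $1$ and $2\beta$. We study how well linear programming describes such instances, and how far the hardness bounds can be raised.

The subtour LP minimizes $\ell(x)$ over $x\ge0$, subject to degree two at every vertex and value at least two on every cut. For lengths one and two, its integrality gap is at least $10/9$ [Wil90], and this value is conjectured to be exact [QSWZ15]. The best published upper bound we know is $5/4$ [QSWZ15]. The bound $10/9$ is known in restricted cases, such as LP solutions with subcubic support and cost equal to the number of vertices [MM18].

Explicit hardness proofs pass through amplifiers, which force the copies of a Boolean variable to agree. This approach gives:

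- $2639/2634$ for $(1,2)$-TSP, and hence for graphic TSP [LSZ26];
- $1+5(2\beta-1)/2634$ for $\beta$-TSP [LSZ26];
- $111/110$ for metric TSP [KLS15, NRT25];
- $95/94$ for 3-dimensional matching [CC06].

For $\beta>1$, Bender and Chekuri [BC00] gave a $4\beta$-approximation and showed that the ratio must grow linearly in $\beta$.

### 1.1 Our results

**Theorem 1.1.** Consider a TSP instance with lengths in $\{1,t\}$, where $t>1$, and let $x$ be feasible for the subtour LP. If the length-one edges in the support of $x$ contain no cycle of length five, then
$$\mathrm{OPT}\le\Bigl(1+\frac{t-1}{9}\Bigr)\ell(x).$$
The factor is best possible under this hypothesis.

At $t=2$ this is the conjectured $10/9$. The theorem allows triangles, four-cycles and arbitrary degrees. We do not settle the full conjecture: when five-cycles are present, our proof gives only $17/15$. The proof is in the spirit of iterative relaxation [SL15]. Its main idea is to let the cut around a long cycle fall from two to one, and then to contract the cycle into a single path end.

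**Theorem 1.2.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm approximates

1. 3-dimensional matching within $36/35$, even if every element lies in at most three triples;
2. graphic TSP within $64/63$;
3. $\beta$-TSP within $1+(2\beta-1)/98$ for a fixed rational $1/2<\beta<1$, or within $1+(2\beta-1)/63$ for a fixed rational $\beta\ge1$.

Our reductions are randomized, whereas the earlier bounds assume only $\mathrm{P}\ne\mathrm{NP}$. Random sparsification followed by a union bound goes back to Trevisan [Tre01], and it has given asymptotic bounds for $k$-dimensional matching [LST25]. Here we use it to obtain explicit constants. The ring of triples in Section 3.2 is the classical truth-setting component [GJ79]. Our TSP cells extend the eight-vertex parity graph used in [KS12], and the four signed copies of each equation follow [KLS15].

## 2 Contracting Tight Cycles

Let $G=(V,E)$ consist of the length-one edges in the support of $x$. Put $n=|V|$, and let $k$ be the total value of $x$ on the other edges, so that $\ell(x)=n+(t-1)k$. If $G$ is Hamiltonian, there is nothing to prove. Otherwise we cover $V$ by at most $n/9+k$ disjoint paths of $G$.

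Attach to every vertex two *stubs*, which are edges with only one end. Divide the vertex's missing degree equally between them. Every vertex now has $x$-degree two, and the stubs have total value $2k$. The set $\delta(U)$ of edges leaving $U$ includes the stubs at $U$.

Call $U$ *cyclic* if $G[U]$ has a Hamiltonian cycle. A cyclic set satisfies $U\ne V$, $|U|\ne5$ and $x(\delta(U))\ge2$.

### 2.1 Blocks

We partition $V$ into blocks of two kinds. A *sink* is a cyclic set with at least six vertices. A *transit block* is a single vertex, or a cyclic set with three or four vertices. The edges leaving a transit block are divided into *groups*.

- At a single vertex, every edge is its own group.
- At a triangle, there is one group per vertex.
- At a four-cycle $abcd$, there is one group per vertex, with two exceptions. The groups of $a$ and $c$ are merged if $bd\notin E$, and those of $b$ and $d$ are merged if $ac\notin E$.

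**Observation 2.1.** Any two edges in different groups of a transit block can be joined by a Hamiltonian path of that block. Every block has a Hamiltonian path starting at any prescribed vertex.

*Proof.* The only case not supplied by a Hamiltonian cycle is that of opposite vertices $a,c$ in different groups. Then $bd\in E$, and $abdc$ is a path. ∎

For a partition into blocks, let $Q$ be the polytope of vectors $z\ge0$, indexed by the stubs and the edges between blocks, that satisfy
$$z(\delta(B))=2,\qquad z(g)\le1,\qquad z(\delta(S))=1$$
for all transit blocks $B$, groups $g$ and sinks $S$.

A *loop* is a cyclic set that is a union of at least two transit blocks. Its *threshold* is two if it has at most four vertices, and one otherwise. The partition is *admissible* if some $z\in Q$ has stub value at most $2k$ and gives every loop $U$ a value $z(\delta(U))$ at least its threshold.

The partition into singletons is admissible. Fix an admissible partition with as few blocks as possible.

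**Lemma 2.2.** Every $z\in Q$ with stub value at most $2k$ exceeds every threshold strictly.

*Proof.* Suppose not. Moving from the witness of admissibility toward $z$, we reach a point that meets all thresholds and meets that of some loop $U$ with equality. Call this point $z$, and merge $U$ into one block. Every loop of the new partition is an old loop. To obtain a contradiction, it suffices to check the constraints of the new block.

If $|U|\ge6$, then $U$ is a sink with $z(\delta(U))=1$, as required.

Let $|U|\le4$. If $U$ contains a triangle block, give each edge of that triangle the value of the group at the opposite vertex. Every vertex of $U$ then has degree two, and the edges inside $U$ have total value $|U|-1$. Write $\mathrm{out}(a)$ for the value leaving $U$ at $a$.

For a triangle $abc$, we have $\mathrm{out}(a)=z_{bc}\le1$.

For a four-cycle $abcd$, we have
$$\mathrm{out}(a)+\mathrm{out}(c)=1+z_{bd}-z_{ac}.$$
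This is at most one when $bd\notin E$. When $bd\in E$, we need $\mathrm{out}(a)\le1$. If $a$ lies in an old triangle block, this is an old group constraint. Otherwise $bcd$ is an old block or loop, so its edges have total value at most two. Hence $\mathrm{out}(a)=z_{bc}+z_{cd}+z_{bd}-1\le1$. The other groups are symmetric. ∎

### 2.2 An extreme point

Among the vertices of $Q$ with minimum stub value, choose $y$ with the fewest fractional coordinates.

Introduce a slack variable $s_g=1-z(g)$ for each group. The equation for a transit block then prescribes the sum of its slack variables. Thus $Q$ is a fractional $b$-matching polytope with integer demands, in an auxiliary graph with one node for each group, transit block and sink. The stubs are edges with one end. At a vertex of such a polytope, the fractional edges form node-disjoint odd cycles and are half-integral [Bal65]. In particular, the stubs are integral.

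It follows that the positive edges at a transit block split into two *slots*, and those at a sink form one slot. A slot is either one edge of value one, or a *port* consisting of two edges of value $1/2$. The two edges of a port either share a group or occupy the only two half-full groups of their block. Hence edges from different slots lie in different groups, and a single vertex has at most one port.

A port of the second type adds two slack edges to its auxiliary cycle, which preserves parity. The half-valued edges therefore arrange the ports into disjoint odd cycles of length at least three. We call these *half-cycles*.

A *rail* is a connected component of the blocks under the edges of value one. It cannot close into a cycle, by Observation 2.1 and Lemma 2.2. It is therefore a path, each of whose extremities is a port, a stub or a sink. The *budget* of a rail is its number of vertices, minus $9/2$ for each sink on it.

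**Lemma 2.3.** Every rail has budget at least $3/2$ times its number of ports.

*Proof.* A sink contributes at least $3/2$, and a rail containing a sink has at most one port. Only two other kinds of rail could violate the claim.

The first is a single vertex $u$ with a port and a stub of value one. Give the edges of its half-cycle the values $1,0,1,\dots,1$, starting and ending at $u$, and set the stub to zero. This lowers the stub value, a contradiction.

The second is an edge $uv$ between two single vertices that both have ports. If the ports lie on different half-cycles, round both half-cycles as above and set $y_{uv}=0$. If they lie on the same half-cycle, one of its two $u$–$v$ paths has odd length. That length is at least three, because $G$ is simple. Give this path the values $1,0,\dots,1$ and set $y_{uv}=1/2$.

In both cases we obtain a point of $Q$ with the same stub value and fewer fractional coordinates. The face obtained by fixing its integral coordinates contains a vertex that contradicts the choice of $y$. ∎

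### 2.3 Rounding

A matching of the ports along the half-cycles joins the rails into paths and cycles. We call these cycles *rings*.

**Lemma 2.4.** If there are $h$ ports, some matching leaves $u$ ports unmatched and forms $c$ rings, where
$$\tfrac92u+9c\le\tfrac32h.$$

*Proof.* Choose a matching that misses exactly one port of each half-cycle and, subject to this, has the fewest rings. Call the unused half-valued edges *gaps*. A matched port meets one gap, and an unmatched port meets two.

No gap joins an unmatched port to a ring. Otherwise we could use that gap in place of the adjacent matching edge, and so absorb the ring into a path.

The vertices of a ring form a loop $U$, so $y(\delta(U))>1$ by Lemma 2.2. Hence a ring has at least two matching edges. If it has exactly two, its four ports meet four gaps that all leave $U$.

A *run* is a sequence of at least two consecutive matching edges of a half-cycle that lie on distinct rings. Replacing these edges by the gaps between them merges the rings into one path and creates two unmatched ports. Choose runs that use disjoint sets of rings and cover as many rings as possible. We perform the replacement on all of them and pay for the result as follows, giving $3/2$ to each port.

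- An originally unmatched port takes $3/2$ across each of its two gaps, and so has $9/2$. The donors are matched ports on no ring.
- An uncovered ring with at least three matching edges already has $9$.
- An uncovered ring with two matching edges has $6$. It takes $3/4$ across each of its four gaps.

By maximality, a donor in the last rule lies neither on an uncovered ring nor on an edge of a run. So it is a matched port on no ring, which can afford the payment, or a port of a covered ring outside its run.

Consider a run through $r\ge2$ rings that have $J\ge4$ matching edges in total. These rings hold $3J$ and donate at most $\frac34\cdot2(J-r)$. They retain at least $\frac32(J+r)\ge9$, which pays for the two new unmatched ports. ∎

*Proof of Theorem 1.1.* Apply Lemma 2.4, expand the blocks by Observation 2.1, and delete one edge from each remaining ring. Let $p$ be the number of resulting paths, $s$ the number of sinks, and $\sigma\le2k$ the number of stubs used. Counting path ends gives $2p=s+\sigma+u+2c$. By Lemmas 2.3 and 2.4,
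$$\tfrac92u+9c\le n-\tfrac92s.$$
Thus $p\le n/9+k$, and
$$\mathrm{OPT}\le n+(t-1)p\le\Bigl(1+\frac{t-1}{9}\Bigr)\ell(x).$$

For tightness, take Williamson's example [Wil90]: two triangles joined by three disjoint paths with two edges each. This graph has nine vertices, no five-cycle and no Hamiltonian cycle. Putting $1/2$ on the triangles and $1$ on the paths gives an LP solution of cost $9$, while $\mathrm{OPT}\ge8+t$. ∎

If five-cycles are present, allow sinks with five vertices and multiply all payments by $5/6$. A sink then costs $15/4$ and leaves $5/4$ for its port. The same proof gives $p\le2n/15+k$, which is the bound $17/15$ mentioned above.

## 3 Hardness

We start from Håstad's theorem [Hås01, Theorem 5.4]. Consider systems of equations $u\oplus v\oplus w=r$, each on three distinct variables. For every $\varepsilon>0$, it is NP-hard to distinguish systems in which a $1-\varepsilon$ fraction can be satisfied (YES) from systems in which at most a $1/2+\varepsilon$ fraction can be satisfied (NO).

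Let $P(f)$ be the average of $(-1)^rf_uf_vf_w$ over the equations. Rounding the variables independently shows that a NO instance satisfies
$$|P(f)|\le2\varepsilon\qquad\text{whenever all }f_v\in[-1,1].\tag{1}$$

We may assume that the variables form three classes and that each equation contains one variable from each class. To arrange this, take three copies of the variables and write each equation in all six ways. The bias of an assignment $(f^1,f^2,f^3)$ to the copies is
$$\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,P(\sigma_1f^1+\sigma_2f^2+\sigma_3f^3)\le9\varepsilon,$$
so it suffices to rescale $\varepsilon$.

> **Construction.** *Input:* a system of equations and a large constant $M$.
>
> 1. For each equation and each $\sigma\in\{0,1\}^3$ with $\sigma_1\oplus\sigma_2\oplus\sigma_3=r$, create $M$ *checks* on the literals $u\oplus\sigma_1$, $v\oplus\sigma_2$, $w\oplus\sigma_3$. A check asks for an even number of true literals. Let $m$ be the number of checks.
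> 2. The two literals of a variable $v$ occur equally often, say $n_v\ge2M$ times each. Give each literal $n_v$ *contacts*.
> 3. Independently for each literal, assign its contacts to its occurrences by a uniformly random bijection.

Every $n_v$ is even, and $\sum_v2n_v=3m$. In a YES instance, some assignment violates at most $\varepsilon m$ checks.

### 3.1 Counting

Suppose that each variable $v$ has a finite set $\Omega_v$ of *states*. A state $\omega$ has a cost and gives a bit to each contact of $v$. Its *bias* $e(\omega)$ is one minus twice the fraction of these bits that equal one. Given one state per variable, let $C$ be the total cost, and let $D$ be the number of checks that see an odd number of ones.

**Lemma 3.1.** Fix $y,s\in(0,1)$ and $\lambda\ge1$. Suppose that for every variable $v$,
$$\sum_{\omega\in\Omega_v}y^{\mathrm{cost}(\omega)}\exp\bigl(\tfrac23n_v|e(\omega)|^3\bigr)\le6(n_v+1)\lambda^{2n_v}.\tag{2}$$
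If all states of all variables have nonpositive bias, the exponential factor may be omitted. For a NO instance and $M$ large in terms of $\varepsilon$, with probability at least $2/3$ every choice of states satisfies
$$y^Cs^D\le\Bigl(\exp(4\varepsilon)\,\lambda^3\,\frac{1+s}{2}\Bigr)^m.$$

*Proof.* Fix the states. For a literal $L$, let $\mu_L$ be the fraction of its contacts with bit one, and put $f(L)=1-2\mu_L$. Write $f(v)=e_v+o_v$ and $f(\bar v)=e_v-o_v$. Then $e_v$ is the bias of the state of $v$, and $|o_v|\le1$.

The bits at the occurrences of $L$ are distributed as independent Bernoulli$(\mu_L)$ bits, conditioned on their sum being its most likely value. That event has probability at least $1/(n_v+1)$. Removing the conditioning gives
$$\mathbb E[s^D]\le\prod_v(n_v+1)^2\prod_{\text{checks}}\frac{1+s+(1-s)f(L_1)f(L_2)f(L_3)}2 .$$

Over the four sign patterns of an equation, the average of $f(L_1)f(L_2)f(L_3)$ is
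$$e_ue_ve_w+(-1)^ro_uo_vo_w.$$
By (1), the second term averages to at most $2\varepsilon$ over the equations. The first term is at most $(|e_u|^3+|e_v|^3+|e_w|^3)/3$, so its sum over the checks is at most $\sum_v\frac23n_v|e_v|^3$. It is nonpositive if all biases are. The arithmetic–geometric mean inequality now gives
$$\mathbb E[s^D]\le\Bigl(\frac{1+s}2\Bigr)^m\exp(2\varepsilon m)\prod_v(n_v+1)^2\exp\bigl(\tfrac23n_v|e_v|^3\bigr),$$
where the last factor can be dropped in the nonpositive case.

Multiply by $y^C$, sum over all choices of states, and apply (2). For large $M$ we have $\prod_v6(n_v+1)^3\le\exp(\varepsilon m)$ and $\exp(\varepsilon m)\ge3$. Markov's inequality finishes the proof. ∎

Each reduction below turns the claimed approximation algorithm into a bounded-error algorithm for an NP-hard problem. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

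### 3.2 Three-dimensional matching

*Proof of Theorem 1.2(1).* List the contacts of $v$ cyclically as $g_1,\dots,g_{2n_v}$, alternating between its two literals. They are elements of the class of $v$. Add *link* elements $h_1,\dots,h_{2n_v}$, alternating between the other two classes, and the triples $A_i=\{h_{i-1},h_i,g_i\}$.

For each check and each pair of its contacts, add a triple consisting of that pair and a new element of the missing class. Every element lies in at most three triples.

Fix a disjoint family of triples $A_i$, and give $g_i$ the bit one when $A_i$ is not chosen. Let $C$ be the number of uncovered links. Then $(3m-C)/2$ triples are chosen, and $(3m+C)/2$ contacts have bit one. A check that sees $j$ ones can contribute exactly $\lfloor j/2\rfloor$ further triples. The best extension therefore has size
$$\frac{3m-C}2+\frac12\Bigl(\frac{3m+C}2-D\Bigr)=\frac{9m-(C+2D)}4.\tag{3}$$
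In a YES instance, we can achieve $C=0$ and $D\le\varepsilon m$.

In a NO instance, take a maximum matching with as many triples $A_i$ as possible. It does not omit three consecutive ones: we could otherwise add the middle one and remove at most one check triple. So its state on each variable is a cyclic concatenation of the pieces "chosen, omitted" and "chosen, omitted, omitted". These cost zero and one, respectively. All such states have nonpositive bias.

Take $y=1/6$, $s=1/36$ and $\lambda=1.075$, so that $\lambda^3\ge\lambda+y$. The total weight $W_j$ of linear concatenations of length $j$ satisfies $W_j=W_{j-2}+yW_{j-3}$, and hence $W_j\le\lambda^j$. The cyclic states have total weight at most $3\lambda^{2n_v}$, which verifies (2). Since
$$\Bigl(\frac2{\lambda^3(1+s)}\Bigr)^4>6.02,$$
Lemma 3.1 gives $C+2D\ge(1/4+\eta)m$ for an absolute constant $\eta>0$, once $\varepsilon$ is small. By (3), the ratio between the YES and NO optima then exceeds $9/(9-1/4)=36/35$. ∎

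### 3.3 Graphic TSP and $\beta$-TSP

Given a connected graph with $N$ vertices, assign to a pair at distance $j$ the length $\ell(j)=1+(2\beta-1)\varphi(j)$, where $\varphi(1)=0$ and, for $j\ge2$,
$$\varphi(j)=\begin{cases}1+\beta+\dots+\beta^{j-2},&1/2<\beta<1,\\ j-1,&\beta\ge1.\end{cases}$$
The sequence $\ell(j)$ is increasing and concave, and $\ell(j+1)\le\beta(1+\ell(j))$. Hence
$$\ell(i+j)\le\beta\bigl(\ell(1)+\ell(i+j-1)\bigr)\le\beta\bigl(\ell(i)+\ell(j)\bigr),$$
so this is a $\beta$-TSP instance. At $\beta=1$ it is graphic. The *excess* of a tour is the sum of $\varphi$ over its steps. The tour has length $N$ plus $2\beta-1$ times its excess.

**Lemma 3.2.** Put $(q,\gamma)=(2,\,0.082)$ if $\beta<1$, and $(q,\gamma)=(3,\,0.1749)$ if $\beta\ge1$. For every $\eta>0$, a randomized polynomial-time reduction produces a graph on $(3q+2)n+1$ vertices, with $n\ge1/\eta$, such that the following holds with probability at least $2/3$.

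- In a YES instance, some tour has excess at most $\eta n$.
- In a NO instance, every tour has excess at least $(\gamma-\eta)n$.

Since $0.082/8>1/98$ and $0.1749/11>1/63$, parts 2 and 3 of Theorem 1.2 follow. We prove the lemma in Appendix A.

## A Proof of the TSP gap

We choose a large integer $R$, then a small $\varepsilon$, and then a large multiple $M$ of $R$.

**The graph.** A *cell* consists of three disjoint paths, called *bars*:

- a left bar from $a$ to $d$, with $q$ edges;
- a middle bar from $p$ to $p'$, with $q-1$ edges;
- a right bar from $c$ to $b$, with $q$ edges.

It also has the four *rungs* $ap$, $pc$, $dp'$ and $p'b$. A cell has $3q+2$ vertices. It has a Hamiltonian path from $a$ to $b$, and another from $c$ to $d$.

A variable $v$ receives $n_v$ cells, arranged cyclically and joined by *links* $c_ib_{i+1}$. The vertices $d_i$ and $a_{i+1}$ are contacts of $v$ when $i$ is even, and of $\bar v$ when $i$ is odd. Join the three contacts of each check by a triangle.

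Finally, *mark* every $R$th cell of each variable, and join its vertex $p$ to one common hub. There are $n=3m/2$ cells, and the diameter is at most $24R$.

**YES instances.** Fix an assignment that violates at most $\varepsilon m$ checks. For each link whose contacts belong to a true literal, take the path from $d_i$ through cell $i$, the link and cell $i+1$ to $a_{i+1}$. These paths cover all cells. At each check with exactly two true literals, add the triangle edge between their contacts. At most $3\varepsilon m$ path ends remain.

For each true literal, the links induce a uniformly random perfect matching on its occurrences. Reveal the pairs one at a time. When $j$ occurrences of the literal remain, the next pair closes a cycle with probability at most $1/(j-1)$. The expected number of cycles is therefore at most $\sum_v(1+\ln n_v)\le\varepsilon m/3$.

With probability at least $2/3$, opening the cycles gives a cover of the graph by at most $3\varepsilon m$ paths. Joining these paths gives a tour of excess at most $72R\varepsilon m\le\eta n$.

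**Labelings.** A *labeling* gives every cell a pattern of four bits $abcd$ with even sum. The patterns $1100$ and $0011$ are *honest* and have penalty zero.

- For $q=2$, every other pattern has penalty one, and we put $\tau=3/4$.
- For $q=3$, the pattern $0110$ has penalty one, the other dishonest patterns have penalty two, and we put $\tau=5$.

The cost of a labeling is the sum of its penalties, plus $\tau$ for each link whose two bits differ, plus $\tau$ for each odd check.

**Lemma A.1.** In a NO instance, with probability at least $2/3$, every labeling costs at least $(\gamma-O(\varepsilon))n$.

*Proof.* Put $y=1/81$ for $q=2$ and $y=3/20$ for $q=3$, and let $s=y^\tau$. Define a $2\times2$ matrix by
$$T(w)_{bc}=\sum_{a,d}y^{\mathrm{penalty}(abcd)}w^{1-a-d},$$
where the sum runs over the even patterns. For $q=2$, its spectral norm is $1+y(1+w+1/w)$. For $q=3$,
$$T(w)=\begin{pmatrix}y^2(w+1/w)&1+y^2\\1+y^2&yw+y^2/w\end{pmatrix},$$
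so that $\|T(1)\|<1.1333$ and $\|T(3^{\pm1})\|<4/3$.

Let $S=\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$. A state of a variable is a labeling of its cells, charged for its penalties and links. For every $w>0$, the states with bias $e$ have total weight at most
$$w^{-en_v}\operatorname{tr}(T(w)S)^{n_v}\le2\bigl(w^{-e}\|T(w)\|(1+s)\bigr)^{n_v}.$$

For $|e|\le0.19$, use $w=1$ and the bound $\frac23|e|^3<0.0046$. Otherwise use $w=3^{\operatorname{sign}(e)}$. In that range $|e|\ln3-\frac23|e|^3>0.2$, by concavity. Since the bias takes at most $2n_v+1$ values, (2) holds with $\lambda^2=\Lambda(1+s)$, where $\ln\Lambda=0.041$ for $q=2$ and $\ln\Lambda=0.13$ for $q=3$.

By Lemma 3.1, the cost per cell is at least
$$\frac{\frac23\ln2-\ln\Lambda-\frac53\ln(1+s)}{\ln(1/y)}-O(\varepsilon).$$
The fraction exceeds $0.082$ for $q=2$ and $0.1749$ for $q=3$. ∎

It remains to turn a tour of excess $X$ into a labeling of cost at most $X+O(n/R)+O(1)$.

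**Decoding for $q=2$.** Replace each step of distance at most two by a shortest path, and keep each longer step as a *jump*. This gives a connected Eulerian multigraph $F$. Charge each vertex $(\deg_F-2)/2$, plus $3/4$ for each jump end at it. Since $\varphi(2)=1$ and $\varphi(j)\ge3/2$ for $j\ge3$, the total charge is at most $X$.

Give each of $a,b,c,d$ the parity of its number of link and triangle edges in $F$. All links agree, and all checks are even. An unmarked cell with an odd pattern contains a jump end. Changing one bit makes the pattern honest, at cost at most $3/4$.

Suppose that an unmarked cell has an even pattern and charge less than one. Then it contains no jump end, and all its degrees are two. No edge inside it is doubled, because $F$ is connected. Both outer bars are therefore fully used. If $pp'$ is unused, the cell is a closed eight-cycle. Otherwise $p$ and $p'$ use one rung each. If these rungs are on the same side, they close a five-cycle. Connectivity thus forces rungs on opposite sides, and the pattern is honest.

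Making each marked cell honest costs at most $2\tau$. This gives the required labeling.

**Decoding for $q=3$.** Expand the tour into a closed walk of length $11n+1+X$. Replace each check triangle by a star with three *legs* of length $1/2$, which preserves the length of the walk. Call an edge odd or even according to the parity of its multiplicity. Give each of $a,b,c,d$ the parity of its leg or link. All links agree, all checks are even, and every unmarked cell has an even pattern.

Charge each cell for its odd internal edges, and $1/2$ for each odd leg or link at it. Now contract the components of the subgraph of odd edges, including isolated vertices, and take a rooted spanning tree of the contracted walk. Every non-root component has its own parent edge, which the walk uses at least twice. So we may also charge each component contained in an unmarked cell, by $1$ if it contains $a$ or $d$ and by $2$ otherwise. The total charge exceeds the length of the walk by at most two.

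We claim that an unmarked cell is charged at least $11$ plus its penalty. All edges of a bar have the same parity. The pattern and the parities of the two outer bars determine the parities of all other edges in the cell.

The middle bar contributes $2$, either through its edges or through its isolated inner vertex. An outer bar contributes $3$ if it is odd and $4$ if it is even. Set aside $2+3+3=8$.

The table gives the remaining charge on one side of the cell. It counts the extra unit for an even bar, the rungs, the legs or links, and the isolated ends of the bar.

| Bits at the ends of the bar | Odd bar | Even left bar | Even right bar |
|---|---|---|---|
| both zero | $2$ | $3$ | $5$ |
| different | $3/2$ | $7/2$ | $9/2$ |
| both one | $1$ | $4$ | $4$ |

If an outer bar is even, the two sides contribute at least $5$, except that they may contribute $4$ for the pattern $0110$. This is at least $3$ plus the penalty. If both outer bars are odd, the charges are as follows.

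| Pattern | Two sides | Further components | Their charge |
|---|---|---|---|
| $1100$, $0011$ | $3$ | none | $0$ |
| $1010$, $0101$ | $3$ | one of $p,p'$ isolated | $2$ |
| $1111$ | $2$ | both $p,p'$ isolated | $4$ |
| $0000$ | $4$ | cycle through both outer bars | $1$ |
| $1001$ | $3$ | cycle through the middle and right bars | $2$ |
| $0110$ | $3$ | cycle through the left and middle bars | $1$ |

Every row again totals at least $3$ plus the penalty, which proves the claim.

After making the marked cells honest, we obtain a labeling of cost at most $X+(11+2\tau)n/R+3$. Together with Lemma A.1, the two decodings prove Lemma 3.2. ∎
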